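\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{defn}{Definition}
\DeclareMathOperator{\vc}{vc}

\begin{document}

\begin{frontmatter}

\title{The smallest Vapnik-Chervonenkis dimension of a polyhedral norm on $\mathbb R^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Axis-parallel cubes in $\mathbb R^d$ are known to have Vapnik-Chervonenkis (VC)
dimension $\lfloor(3d+1)/2\rfloor$. We prove that this is the exact minimum of
the VC dimension of balls over all polyhedral norms, and that it is a lower bound
for every $\ell^p$ norm with $p\neq2$. We also prove that the homothets of any
convex body have VC dimension at least $d+1$, and that for $d\geqslant3$ equality
holds precisely for ellipsoids and simplices.
\end{abstract}

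\begin{keyword}
\MSC[2020] 52A20 \sep Vapnik-Chervonenkis dimension \sep polyhedral norms \sep homothets
\end{keyword}

\end{frontmatter}

\section{Introduction}

The Vapnik-Chervonenkis (VC) dimension \cite{vc} controls how many samples are
needed to learn a family of sets, and the balls of a norm on $\mathbb R^d$ are
among the most basic such families. Euclidean balls have VC dimension $d+1$
\cite{dudley}, and Pestov \cite{pestov} suggested that the same might hold for
every norm. For cubes, the balls of the $\ell^\infty$ norm, the value is instead
$\lfloor(3d+1)/2\rfloor$. Despres \cite{despres} stated this formula and proved
the upper bound. G\'omez G\'omez and Kaufmann \cite{gk} found a gap in his lower
bound and gave a complete proof. Nasz\'odi and Taschuk \cite{nt} showed that the
homothets of a convex body have VC dimension at most $3$ in the plane, but may
have infinite VC dimension in $\mathbb R^3$. Recently Bhusal et al.\
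\cite{bhusal} obtained, for $\ell^p$ balls in each fixed dimension, the lower
bounds $5\lfloor d/3\rfloor$ when $p$ is close to $1$ and
$\lfloor(3d+1)/2\rfloor$ when $p$ is large; the latter was predicted in
\cite{despres}. For a general norm they left open even whether the VC dimension
must exceed $d$.

The known constructions for cubes rely on the cube being a product. Here we show
that the balls of \emph{every} polyhedral norm on $\mathbb R^d$ shatter
$\lfloor(3d+1)/2\rfloor$ points, so that the formula for cubes is the exact
minimum over this class. For balls of a fixed radius and $d\geqslant2$ the exact
minimum is $\lfloor3d/2\rfloor$ (Theorem \ref{polyhedral}). We then show that the
bound predicted for large $p$ holds for every $p\neq2$, in every dimension
(Theorem \ref{lp}). Finally, we prove that the homothets of any convex body
shatter $d+1$ points, which answers the question of \cite{bhusal}, and that for
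$d\geqslant3$ they shatter $d+2$ points unless the body is an ellipsoid or a
simplex (Theorem \ref{classification}). So for $d\geqslant3$ the value $d+1$
characterizes the Euclidean norms. The two exceptional bodies also show that the
bound for symmetric polytopes fails if either symmetry or polyhedrality is
dropped. We leave open whether, in high dimensions, parallelotopes are the only
symmetric polytopes that attain it.

A \emph{convex body} is a compact convex set $K\subseteq\mathbb R^d$ with
nonempty interior, and its \emph{homothets} are the sets $c+rK$ with
$c\in\mathbb R^d$ and $r>0$. When $K=-K$ these are the balls of a norm, which is
called \emph{polyhedral} if $K$ is a polytope. A set $C$ \emph{carves out} the
subset $S\cap C$ from a finite set $S$, and a family \emph{shatters} $S$ if its
members carve out all $2^{|S|}$ subsets.

\begin{defn}
For a convex body $K$, let $\vc(K)$ be the supremum of the sizes of the finite
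sets shattered by its homothets. Define $\vc_t(K)$ in the same way using only its
translates.
\end{defn}

We begin with the upper bounds, which come from the cube. For the lower bounds we
place points near the boundary of one copy of $K$ and perturb that copy slightly.
This leads to a problem about affine functions on the polar body, in which linear
independence can take over the role of the product structure. Throughout, a list
of real numbers has a \emph{sign vector} only if none of its entries is zero.

\section{Recalling the upper bound for cubes}

The first bound below, and the argument for both, are due to Despres
\cite{despres}. The variant that gives the second appears in \cite{gk} for cubes
of infinite size.

\begin{thm}
\label{upper}
If $K$ is a cube in $\mathbb R^d$, then $\vc(K)\leqslant\lfloor(3d+1)/2\rfloor$.
If also $d\geqslant2$, then $\vc_t(K)\leqslant\lfloor3d/2\rfloor$.
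\end{thm}

\begin{proof}
It suffices to consider a shattered set $S$ with $n\geqslant3$ points. Assign
each of the $2d$ signed coordinate directions to a point of $S$ that is furthest
in that direction. A point receiving no direction would lie in every cube
containing the others, so there is no such point. If $k$ points receive exactly
one direction, it follows that $2n-k\leqslant2d$.

Call an axis special if both of its directions go to points among these $k$.
Take a cube that omits just those two points of $S$. Along every other axis it
covers the range of $S$, so its side is at least the width of $S$. Along the
special axis it must lie strictly between the two points, so its side is less
than the width of $S$. Hence at most one axis is special, and $k\leqslant d+1$.
For translates no axis is special, since some translate contains $S$, and then
$k\leqslant d$.
\end{proof}

\section{Reducing the lower bounds to affine functions}

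Let $K$ be a convex body, translated so that the origin is interior to it. Let
$Q=\{u:\langle u,x\rangle\leqslant1\text{ for all }x\in K\}$ be its polar, and put
$g(x)=\max_{u\in Q}\langle u,x\rangle$, so that $c+rK=\{x:g(x-c)\leqslant r\}$. By
a \emph{face} we always mean the intersection of $Q$ with a supporting
hyperplane. The faces are thus the sets
\[
F(x)=\{u\in Q:\langle u,x\rangle=1\},\qquad x\in\partial K.
\]
An \emph{edge} is a one-dimensional face, and a point $u$ is \emph{exposed} if
$\{u\}$ is a face. Let $E$ be the closure of the set of exposed points.

We use two standard facts \cite[Sections 1.4 and 1.7]{schneider}. By
Straszewicz's theorem $E$ contains every extreme point of $Q$, so its convex hull
is $Q$. Also, for $x\in\partial K$ and $h\in\mathbb R^d$,
\begin{equation}
\label{derivative}
g(x+\varepsilon h)=1+\varepsilon\max_{u\in F(x)}\langle u,h\rangle+o(\varepsilon)
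\qquad\text{as }\varepsilon\to0^+.
\end{equation}

Write $\mathscr A$ for the space of affine functions
$w(u)=\langle u,c\rangle+\rho$ on $\mathbb R^d$. We think of $c$ as a small
translation of $K$ and of $\rho$ as a small change in its size.

\begin{defn}
Let $F$ be a face or a single point of $E$. A \emph{test based on $F$} is a
function on $\mathscr A$ of the form
\[
T(w)=\min_{u\in F}\bigl(w(u)-\theta(u)\bigr),
\]
where $\theta\in\mathscr A$ is its \emph{threshold}. Tests $T_1,\dotsc,T_n$ are
\emph{independent} on a linear subspace $W$ of $\mathscr A$ if
$(T_1(w),\dotsc,T_n(w))$ takes all $2^n$ sign vectors as $w$ ranges over $W$.
\end{defn}

For example, if $u_1,\dotsc,u_n\in E$ are affinely independent, then the
\emph{evaluations} $w\mapsto w(u_j)$ are independent tests on $\mathscr A$.

\begin{lem}
\label{local}
If $n$ tests are independent on $\mathscr A$, then $\vc(K)\geqslant n$. If they
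are independent on the space of linear functions, then $\vc_t(K)\geqslant n$.
\end{lem}

\begin{proof}
Fix one $w$ for each sign vector. Replacing a point of $E$ by a sufficiently
close exposed point changes none of these finitely many signs. So we may assume
that $T_j$ is based on a face $F(x_j)$. Since $\langle u,x_j\rangle=1$ on this
face, the threshold of $T_j$ agrees there with a linear function
$\langle u,y_j\rangle$. For $w(u)=\langle u,c\rangle+\rho$, formula
\eqref{derivative} gives
\begin{equation}
\label{expansion}
1+\varepsilon\rho-g(x_j+\varepsilon y_j-\varepsilon c)=\varepsilon T_j(w)+o(\varepsilon).
\end{equation}
Thus for small $\varepsilon>0$ and each of the fixed $w$, the point
$x_j+\varepsilon y_j$ lies in $\varepsilon c+(1+\varepsilon\rho)K$ exactly when
$T_j(w)>0$. These $n$ points are therefore distinct and shattered. If $w$ is
linear, then $\rho=0$ and the homothet is a translate.
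\end{proof}

Two independent lists can be combined by working at different scales. We only
need the functions used for the second list to be invisible to the first.

\begin{lem}
\label{combine}
Let $T_1,\dotsc,T_n$ be independent on $W$, and let $W'$ consist of the functions
in $W$ that vanish on all the sets on which these tests are based. Let
$T_1',\dotsc,T_m'$ be independent on $W'$. Then, after the thresholds of the $T_j$
are multiplied by a small $\varepsilon>0$, all $n+m$ tests are independent on $W$.
\end{lem}

\begin{proof}
Given sign vectors for the two lists, realize them by $w\in W$ and $w'\in W'$. At
$w'+\varepsilon w$ the $j$th modified test has the value $\varepsilon T_j(w)$,
while $T_i'(w'+\varepsilon w)$ tends to $T_i'(w')$ as $\varepsilon\to0$. As there
are finitely many sign vectors, one $\varepsilon$ serves for all of them.
\end{proof}

\section{Establishing the minimum for polyhedral norms}

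As in the construction for cubes in \cite{gk}, we will gain three points for
every two dimensions, and two points from one further dimension. The next two
lemmas find a substitute for the coordinate planes used there.

\begin{lem}
\label{three}
Let $[a,b]$ and $[a',b']$ be edges, and let $W$ be a subspace of $\mathscr A$ that
is mapped onto $\mathbb R^2$ by $w\mapsto(w(a),w(b))$. Suppose there are $s,t>0$
with $w(a')=-s\,w(a)$ and $w(b')=-t\,w(b)$ for all $w\in W$. Then there are three
tests, based on $a$, $[a,b]$ and $[a',b']$, that are independent on $W$.
\end{lem}

\begin{proof}
The point $a$ is extreme, so it lies in $E$. A threshold can take any values at
the two ends of an edge. Writing $\xi=w(a)$ and $\eta=w(b)$, we therefore have
tests whose restrictions to $W$ are
\[
\xi,\qquad\min\{1+\xi,\,1+\eta\},\qquad\min\{s(1-\xi),\,t(1-\eta)\}.
\]
All eight sign vectors occur:
\[
\begin{array}{c|c@{\qquad\quad}c|c}
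(\xi,\eta)&\text{signs}&(\xi,\eta)&\text{signs}\\ \hline
(1/2,0)&(+,+,+)&(-1/2,0)&(-,+,+)\\
(2,0)&(+,+,-)&(-1/2,2)&(-,+,-)\\
(1/2,-2)&(+,-,+)&(-2,0)&(-,-,+)\\
(2,-2)&(+,-,-)&(-2,2)&(-,-,-)
\end{array}
\]
So the three tests are independent on $W$.
\end{proof}

\begin{lem}
\label{edges}
If $Q$ is a polytope and $2k\leqslant d$, then $Q$ has $k$ edges whose $2k$
endpoints are linearly independent.
\end{lem}

\begin{proof}
Suppose that fewer than $k$ such edges have been chosen. Their endpoints span a
space of dimension at most $d-2$, so they lie in the kernel of a linear surjection
$\pi\colon\mathbb R^d\to\mathbb R^2$. The polygon $\pi(Q)$ has the origin in its
interior. Take one of its sides, and let $G$ be the face of $Q$ consisting of the
points that map to this side. The graph of the polytope $G$ is connected and $\pi$
is not constant on $G$, so some edge $[a,b]$ of $G$ has $\pi(a)\neq\pi(b)$. These
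two images lie on a line that misses the origin, so they are linearly independent.
Hence $[a,b]$ may be added to the list.
\end{proof}

\begin{thm}
\label{polyhedral}
Every $d$-dimensional centrally symmetric polytope $K$ in $\mathbb R^d$ satisfies
\[
\vc(K)\geqslant\lfloor(3d+1)/2\rfloor\qquad\text{and}\qquad
\vc_t(K)\geqslant\lfloor3d/2\rfloor.
\]
The cube attains the first bound for every $d$, and the second for every
$d\geqslant2$.
\end{thm}

\begin{proof}
We may assume $K=-K$, so that $Q$ is a polytope with $Q=-Q$. Put
$k=\lfloor(d-1)/2\rfloor$ and take edges $[a_1,b_1],\dotsc,[a_k,b_k]$ from Lemma
\ref{edges}. Complete their endpoints to a basis of $\mathbb R^d$ with one vertex
$u$ of $Q$ if $d$ is odd, and with two vertices $u,v$ if $d$ is even.

Start with the evaluations at $u$ and $-u$, which are independent on $\mathscr A$.
Suppose that $1\leqslant i\leqslant k$ and that we have $2+3(i-1)$ independent
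tests, based on $\pm u$ and on $a_j$ and $\pm[a_j,b_j]$ for $j<i$. The affine
functions that vanish on these sets are the linear functions that vanish at $u$
and at $a_j,b_j$ for $j<i$. They take arbitrary values at $a_i$ and $b_i$, and the
opposite values at $-a_i$ and $-b_i$. So Lemma \ref{three} applies to the edges
$[a_i,b_i]$ and $[-a_i,-b_i]$, and Lemma \ref{combine} adds three tests to our
list. This yields $2+3k$ independent tests, which is $(3d+1)/2$ for odd $d$. For
even $d$, Lemma \ref{combine} also lets us add the evaluation at $v$, for a total
of $3d/2$. Lemma \ref{local} now gives the first bound.

For translates we work in the space of linear functions. We omit the two initial
evaluations and use $\lfloor d/2\rfloor$ edges, followed, if $d$ is odd, by the
evaluation at a vertex that completes the basis. This gives $\lfloor3d/2\rfloor$
independent tests. The statements about the cube follow from Theorem \ref{upper}.
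\end{proof}

\section{Establishing the lower bound for $\ell^p$ norms}

For $1<p<\infty$ the polar of the $\ell^p$ ball has no edges, and we need a
replacement for Lemma \ref{three}. Put
\[
h_z(c)=\|z-c\|_p^p-\|c\|_p^p.
\]
For $\tau>0$ the set $B(c,\tau)=\{z:h_z(c)\leqslant\tau\}$ is the ball with centre
$c$ and radius $(\tau+\|c\|_p^p)^{1/p}$.

\begin{lem}
\label{planar}
If $1<p<\infty$ and $p\neq2$, then there are $\tau>0$ and
$z_1,z_2,z_3\in\mathbb R^2$ such that the three functions $\tau-h_{z_j}$ take all
eight sign vectors on $\mathbb R^2$.
\end{lem}

\begin{proof}
Let $z_1=(1,1)$ and $z_2=-z_1$. At the point $(t,-t)$, where
$0\leqslant t\leqslant1$, both $h_{z_1}$ and $h_{z_2}$ equal
\[
\psi(t)=(1-t)^p+(1+t)^p-2t^p.
\]
Since $\psi(0)=2\neq2^p-2=\psi(1)$, there is $t\in(0,1)$ with $\psi'(t)\neq0$. Put
$c=(t,-t)$ and $\tau=\psi(t)$. By convexity, $\tau\geqslant2-2t^p>0$.

The derivative of $(h_{z_1},h_{z_1}-h_{z_2})$ at $c$ in the direction $(1,-1)$ is
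$(\psi'(t),0)$. In the direction $(1,1)$ its second entry is
$-2p\bigl((1-t)^{p-1}+(1+t)^{p-1}\bigr)\neq0$. By the inverse function theorem,
$\tau-h_{z_1}$ and $\tau-h_{z_2}$ take all four sign vectors in every neighbourhood
of $c$. The same holds at $-c$, because negating the argument interchanges
$h_{z_1}$ and $h_{z_2}$.

The balls $B(c,\tau)$ and $B(-c,\tau)$ are distinct and have equal radii. So we
may choose $z_3$ in the interior of the first and outside the second. Then
$\tau-h_{z_3}$ is positive near $c$ and negative near $-c$.
\end{proof}

\begin{thm}
\label{lp}
For every $d$ and every $p\in[1,\infty]$ with $p\neq2$, the $\ell^p$ balls in
$\mathbb R^d$ shatter a set of $\lfloor(3d+1)/2\rfloor$ points.
\end{thm}

\begin{proof}
Theorem \ref{polyhedral} covers $p=1$ and $p=\infty$. Otherwise, place a copy of
$z_1,z_2,z_3$ in each of $\lfloor d/2\rfloor$ coordinate planes that use disjoint
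pairs of axes. For $z$ in one of these planes, $h_z(c)$ depends only on the two
corresponding coordinates of $c$. So the $3\lfloor d/2\rfloor$ functions $\tau-h_z$
take all sign vectors, which settles the case of even $d$.

If $d$ is odd, adjoin the two points $\pm s$ on the unused axis, where
$s=\tau^{1/p}$. Give $c$ the coordinate $\varepsilon\alpha$ on that axis, and
replace $\tau$ by $\tau+\varepsilon\beta$. For small $\varepsilon>0$ the signs at
the earlier points are unchanged, while the values at the new points are
\[
\tau+\varepsilon\beta-(s\mp\varepsilon\alpha)^p+|\varepsilon\alpha|^p
=\varepsilon(\beta\pm ps^{p-1}\alpha)+o(\varepsilon).
\]
Suitable $\alpha$ and $\beta$ give these any pair of signs.
\end{proof}

\section{Identifying the bodies of VC dimension $d+1$}

We return to an arbitrary convex body $K$. The set $E$ contains $d+1$ affinely
independent points, so Lemma \ref{local} gives $\vc(K)\geqslant d+1$. To decide
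when equality holds we consider two cases, according to whether every face is a
single point.

In the first case we use Blaschke's characterization of ellipsoids, in its form
for general convex bodies (see \cite[Section 12.3]{gruber} and \cite{soltan}). The
\emph{shadow boundary} of a convex body in a direction $y\neq0$ is the set of its
points that lie in a supporting hyperplane parallel to $y$. The theorem states
that a convex body in $\mathbb R^d$, $d\geqslant3$, is an ellipsoid if each of its
shadow boundaries is contained in a hyperplane.

\begin{lem}
\label{smooth}
If $d\geqslant3$, every face is a point, and $K$ is not an ellipsoid, then
$\vc(K)\geqslant d+2$.
\end{lem}

\begin{proof}
Write $F(x)=\{u(x)\}$. The map $u\colon\partial K\to\partial Q$ is onto, and it is
continuous since its graph is closed. The shadow boundary of $Q$ in the direction
$y$ is $u(\partial K\cap y^\perp)$. The polar of an ellipsoid about an interior
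point is an ellipsoid, so $Q$ is not one. By Blaschke's theorem there are $y\neq0$
and $x_1,\dotsc,x_{d+1}\in\partial K\cap y^\perp$ whose images under $u$ are
affinely independent.

Since $\partial Q$ contains no segment, each hyperplane meets it in a relatively
nowhere dense set. So we can choose $x_0\in\partial K$ with $u(x_0)$ on none of the
hyperplanes spanned by these images. The points $u(x_0),\dotsc,u(x_{d+1})$ then
have a unique affine dependence $\lambda=(\lambda_0,\dotsc,\lambda_{d+1})$ up to
scaling, and no $\lambda_j$ is zero. Choose its sign so that
$\lambda_0\langle x_0,y\rangle\geqslant0$. Now add a small positive multiple of
$\lambda_jy$ to each $x_j$, and rescale the result to lie on $\partial K$. The
dependence changes continuously, so it keeps its signs, and we have arranged that
$\lambda_j\langle x_j,y\rangle>0$ for every $j$.

As $w$ ranges over $\mathscr A$, the vector $(w(u(x_j)))_j$ ranges over the
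hyperplane $\lambda^\perp$ in $\mathbb R^{d+2}$. This hyperplane meets every open
orthant except the two containing $\pm\lambda$. By \eqref{expansion} with all
$y_j=0$, homothets of $K$ carve out every subset of $\{x_0,\dotsc,x_{d+1}\}$,
except possibly the two sets $S_\pm=\{x_j:\pm\langle x_j,y\rangle>0\}$.

To obtain $S_\pm$, choose $x\in\partial K$ such that $u(x)$ is a positive multiple
of $\mp y$. By \eqref{derivative}, for small $\varepsilon>0$ we have
$x+\varepsilon x_j\in K$ exactly when $\langle u(x),x_j\rangle<0$. So
$\varepsilon^{-1}(K-x)$ carves out $S_\pm$.
\end{proof}

For the second case, call an affine subspace \emph{spanned} if it is the affine
hull of a subset of $E$. A \emph{circuit} is a minimal affinely dependent subset of
$E$. Its affine dependence is unique up to scaling and has no zero coefficient, so
we may speak of two of its points having the same sign.

\begin{lem}
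\label{crossing}
Suppose that $\vc(K)=d+1$. Then the following hold.
\begin{enumerate}
\item[(a)] No face has points strictly on both sides of a spanned hyperplane.
\item[(b)] Every point of $E$ is extreme in $Q$. In particular, every circuit has
at least four points.
\item[(c)] Two points with the same sign in a circuit do not lie in a common face.
\item[(d)] The points of $E$ in any face are affinely independent, so that the
face is a simplex with these points as its vertices.
\end{enumerate}
\end{lem}

\begin{proof}
Let $u_1,\dotsc,u_d\in E$ span the hyperplane $\{\ell=0\}$, where
$\ell\in\mathscr A$, and suppose that $\ell$ takes both signs on a face $F$. The
test $\min_F(w+1)$ is positive at $w=t\ell$ for $t$ in a bounded open interval $I$
containing $0$, and negative for $t$ outside the closure of $I$. The test
$\min_F(w-s\ell+1)$ behaves in the same way with the interval $I+s$. For small
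$s>0$ these two tests are independent on $\mathbb R\ell$. Lemma \ref{combine} joins
them to the evaluations at $u_1,\dotsc,u_d$, which gives $\vc(K)\geqslant d+2$.
This proves (a).

Every proper spanned subspace is an intersection of spanned hyperplanes, as one
sees by extending an affine basis within $E$. So (a) implies that a spanned
subspace meeting the relative interior of a segment in a face contains that
segment. If $u\in E$ were in the relative interior of a segment in $Q$, that
segment would lie in a face through $u$, and the spanned subspace $\{u\}$ would
give a contradiction. Since three extreme points are never collinear, (b) follows.

If $a$ and $b$ have the same sign in a circuit, then the affine hull of its other
points meets the relative interior of $[a,b]$. By minimality this hull does not
contain $a$, so $[a,b]$ lies in no face. This proves (c). Every circuit has two
points of the same sign, so no face contains a circuit, which is (d).
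\end{proof}

\begin{lem}
\label{facet}
If $\vc(K)=d+1$ and some face is not a point, then some face has dimension $d-1$.
\end{lem}

\begin{proof}
Let $a\neq b$ be points of $E$ in a common face. Suppose that $p_n\to a$ and
$q_n\to b$, where for each $n$ the points $p_n,q_n\in E$ lie in a common face. We
claim that $p_n=a$ for all large $n$.

Let $B\subseteq E$ be an affine basis of $\mathbb R^d$ containing $a$ and $b$, and
let $\alpha$ and $\beta$ be the barycentric coordinates belonging to these two
points. For large $n$ we have $\alpha(p_n)>0$ and $\beta(q_n)>0$, and so
$\beta(p_n)\geqslant0$ by Lemma \ref{crossing}(a). If $\beta(p_n)>0$, then $a$ and
$b$ have the same sign in the circuit contained in $B\cup\{p_n\}$, contrary to
Lemma \ref{crossing}(c). Thus $\beta(p_n)=0$. Let $A$ be the intersection of the
hyperplanes $\{\beta=0\}$ over all such bases $B$. Finitely many of them already
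have intersection $A$, so $p_n\in A$ for large $n$.

We show that $A$ misses the interior of $Q$. For this paragraph take $a$ as the
origin, so that $A$ is a linear subspace not containing $b$. If $z\in A$ is
interior to $Q$, then $z-\varepsilon b$ is in the convex hull of $E$ for some
$\varepsilon>0$. Carath\'eodory's theorem for cones, applied modulo $A$, gives
points $e_1,\dotsc,e_m\in E$ that are linearly independent modulo $A$, and numbers
$\mu_i>0$, such that
\[
x=b+\mu_1e_1+\dotsb+\mu_me_m\in A.
\]
Here $x\neq0$, because $a=0$ is extreme. The span of the $e_i$ meets $A$ only at
$0$, so it does not contain $b$. We can therefore extend $a,b,e_1,\dotsc,e_m$ to an
affine basis $B\subseteq E$. For this basis $\beta(x)=1$, which contradicts
$x\in A$.

It follows that $A$ lies in a supporting hyperplane of $Q$. By Lemma
\ref{crossing}(d) the set $A\cap E$ is finite, and the claim follows.

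Now let $F$ be a face of largest dimension, with vertices $a_1,\dotsc,a_k$, where
$k\geqslant2$. If $k<d$, then the centroid of $F$ is a limit of points
$z_n\in\partial Q\setminus F$. Each $z_n$ is a convex combination of $k$ points
$p_{n,1},\dotsc,p_{n,k}$ of $E$, not necessarily distinct, that lie in a common
face. Pass to a subsequence along which the points and their weights converge. The
limit points with positive limit weight lie in $F\cap E=\{a_1,\dotsc,a_k\}$, and all
$k$ vertices are needed to represent the centroid. So after reordering we have
$p_{n,i}\to a_i$ for every $i$. The claim gives $p_{n,i}=a_i$ for large $n$, whence
$z_n\in F$. This contradiction shows that $k=d$.
\end{proof}

\begin{lem}
\label{simplex}
If $d\geqslant3$, $\vc(K)=d+1$, and some face has dimension $d-1$, then $K$ is a
simplex.
\end{lem}

\begin{proof}
Let $F$ be such a face, with vertices $a_1,\dotsc,a_d$, and put $E'=E\setminus F$.
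If $E'$ is a single point, then $Q$ is a simplex, and so is $K$. Suppose that
$|E'|\geqslant2$. We will determine $E'$ and then find $d+2$ independent tests.

Write $\hat u=(u,1)$, and regard affine functions as linear functions on
$\mathbb R^{d+1}$. Let $f\in\mathscr A$ vanish on $F$ and be positive on
$Q\setminus F$, and put $\tilde p=\hat p/f(p)$ for $p\in E'$. For distinct
$p,q\in E'$ the vector $\tilde p-\tilde q$ is in the kernel of $f$, so it is a
combination of $\hat a_1,\dotsc,\hat a_d$. Up to scaling this is the only linear
relation among $\hat p,\hat q,\hat a_1,\dotsc,\hat a_d$, so the points that occur in
it form a circuit. Parts (b) and (c) of Lemma \ref{crossing} show that
\begin{equation}
\label{two}
\tilde p-\tilde q\text{ has exactly two nonzero coefficients, of opposite signs.}
\end{equation}
Moreover, for fixed $q$, each $\hat a_j$ occurs in some difference
$\tilde p-\tilde q$. Otherwise all of $E\setminus\{a_j\}$ would lie in one
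hyperplane. That hyperplane would support $Q$ and contain at least $d+1$ points of
$E$, contrary to Lemma \ref{crossing}(d).

Take distinct $p_1,p_2\in E'$. Since $d\geqslant3$, there is $p_3\in E'$ such that
$\tilde p_3-\tilde p_1$ involves an $\hat a_j$ that is absent from
$\tilde p_2-\tilde p_1$. By \eqref{two} for $p_3$ and $p_2$, the other term of
$\tilde p_3-\tilde p_1$ equals one of the terms of $\tilde p_2-\tilde p_1$. After
renumbering the $a_j$ we may thus write
\[
\tilde p_2-\tilde p_1=t_1\hat a_1-t_2\hat a_2,\qquad
\tilde p_3-\tilde p_1=t_1\hat a_1-t_3\hat a_3,
\]
where $t_1,t_2,t_3$ are nonzero and have the same sign. With
$v=\tilde p_1+t_1\hat a_1$ this becomes $\tilde p_i=v-t_i\hat a_i$ for $i=1,2,3$.

Let $p$ be any other point of $E'$, and write $\tilde p=v+\sum_j\eta_j\hat a_j$.
Suppose that $\eta_1,\eta_2,\eta_3$ are all nonzero. Then \eqref{two} for $p$ and
$p_i$ forces $\eta_i=-t_i$ for $i=1,2,3$, so $\tilde p-\tilde p_1$ has two
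coefficients of the same sign, which is impossible. Hence $\eta_i=0$ for some
$i\leqslant3$, and \eqref{two} for $p$ and $p_i$ shows that exactly one $\eta_j$ is
nonzero.

So every $\tilde p$ has the form $v-t\hat a_j$ with $t\neq0$. By \eqref{two},
distinct points have distinct indices $j$ and coefficients $t$ of the same sign,
and we saw above that every index must occur. Therefore $E'=\{p_1,\dotsc,p_d\}$
with $\tilde p_i=v-t_i\hat a_i$, and $Q$ is a polytope. The vectors
$v,\hat a_1,\dotsc,\hat a_d$ form a basis of $\mathbb R^{d+1}$. Thus the values
$w(v),w(a_1),\dotsc,w(a_d)$ of a function $w\in\mathscr A$ may be prescribed freely,
and
\begin{equation}
\label{values}
w(p_i)=f(p_i)\bigl(w(v)-t_iw(a_i)\bigr).
\end{equation}

Suppose that the $t_i$ are negative. Prescribe $w(a_1)=1$ and let the other values
be $0$. Then $w$ is nonnegative on $E$ and vanishes at $2d-2\geqslant d+1$ of its
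points, contrary to Lemma \ref{crossing}(d). So the $t_i$ are positive. Taking
$w(v)=1$ and $w(a_i)=1/t_i$ now shows that $p_1,\dotsc,p_d$ lie in a common face.
All faces of the polytope $Q$ are simplices, so $[a_1,a_2]$ and $[p_1,p_2]$ are
edges.

Finally, take the evaluations at the $d-1$ affinely independent points
$a_3,\dotsc,a_d,p_3$. The functions vanishing at these points have $w(v)=0$ and take
arbitrary values at $a_1$ and $a_2$. By \eqref{values}, Lemma \ref{three} applies to
this space of functions and the edges $[a_1,a_2]$ and $[p_1,p_2]$. Lemmas
\ref{combine} and \ref{local} give $\vc(K)\geqslant(d-1)+3=d+2$, a contradiction.
\end{proof}

Conversely, ellipsoids have $\vc(K)=d+1$ by Dudley's theorem \cite{dudley} and
affine invariance. Simplices do as well. Indeed, if a homothet of a simplex omits
just one point of a set, then that point is the unique furthest point of the set in
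one of the $d+1$ outer normal directions of the simplex. Together with Lemmas
\ref{smooth}, \ref{facet} and \ref{simplex}, this proves our last theorem.

\begin{thm}
\label{classification}
Every convex body $K$ in $\mathbb R^d$ satisfies $\vc(K)\geqslant d+1$. For
$d\geqslant3$, equality holds if and only if $K$ is an ellipsoid or a simplex. In
particular, for $d\geqslant3$ the balls of a norm on $\mathbb R^d$ have VC dimension
$d+1$ if and only if the norm comes from an inner product.
\end{thm}

\end{document}
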